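\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Balanced networks beyond square summability]{Infinite balanced networks of spiking neurons with weights beyond square summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct stationary Galves--L\"ocherbach networks on $\Z^d$ in which every neuron fires at a positive rate and receives infinite excitatory and inhibitory inputs that cancel. Up to a summable term, the weights are multiples of the Green function of a transient symmetric random walk. On $\Z$ this covers every non-summable completely monotone profile that tends to zero, however slowly. The potentials are real valued and the neurons receive an external current. We assume regular increasing intensities and a leak that dominates the firing rates. With two populations we also assume the classical balance inequalities, a bounded excitatory intensity and an inhibitory intensity of steep enough exponential growth. The weights need not be small. The networks arise as subsequential limits of finite ones, and uniqueness is left open. For completely monotone profiles that do not tend to zero, no such limit exists. The population rates solve the linear balance equations exactly. For the profile $(1+|j|)^{-\alpha}$ on $\Z$, $0<\alpha\le1$, the spike count of $\ell$ adjacent neurons fluctuates by $O(\ell^\alpha)$.
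\end{abstract}

\maketitle

\section{Introduction}

This paper is about networks of stochastic neurons in which excitation and inhibition are both infinite. The state of a neuron is one real number, its membrane potential. At potential $x$ it spikes at rate $\phi(x)$, where $\phi$ is its intensity function. A spike of a neuron $n'$ sends its own potential back to zero and changes the potential of every other neuron $n$ by the synaptic weight $W_{n'n}$. Between spikes the potentials leak. This is the continuous time form of the model of Galves and L\"ocherbach \cite{GL}, who constructed the infinite system under the Property of Uniform Summability
\begin{equation}\label{PUS}
\sup_n\sum_{n'}|W_{n'n}|<\infty .
\end{equation}

The constructions of infinite Hawkes networks in \cite{DFH} and \cite{HL} also rest on sums of absolute values, and the long range weights of \cite{Bel} are summable. Such conditions cannot distinguish inhibition from excitation. Papageorgiou \cite{P1} proposed to go beyond \eqref{PUS} by using the cancellation between the two, so as to allow strong synapses between distant neurons (see also \cite{P2}, \cite{P3}). The non-explosion results of \cite{P1} and \cite{P3} for the whole network concern systems of finite total activity, in which the intensities are summable over the neurons. They leave out the homogeneous case, in which all neurons of one type are alike and fire at a positive rate.

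The homogeneous case has two divergences. If the weights are not summable, the mean input diverges. If they are not square summable, so does the noise: for independent Poisson spike trains even the centred input series diverges, whatever the signs of the weights. The network can then exist only if the neurons correlate their spikes so as to cancel their own noise.

The cancellation of mean inputs is the balanced state of van Vreeswijk and Sompolinsky \cite{VS}, extended to spatial networks in \cite{RD}. The closest rigorous results known to us are those of MacLaurin and Vilanova \cite{MV1}, \cite{MV2} (see also the conjecture in \cite{QT}). They treat all-to-all networks without reset, whose weights vanish as the network grows and have a spatial structure of finite rank. They start in a balanced state and derive mean field equations, valid as long as a linear stability condition holds. Here the weights are fixed, the spiking noise is fed back through them, and we treat all invariant measures of the finite networks.

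Our purpose is to construct the infinite homogeneous network. We consider one inhibitory population, or an excitatory and an inhibitory one, on $\Z^d$. Up to a summable local circuit, all weights are multiples of one profile $J$. The model differs from that of \cite{P1} in that the potentials are not truncated at zero and, as in \cite{VS}, there is an external current of the same order as the recurrent input. We assume regular increasing intensities and a linear leak that dominates the firing rates. With two populations we assume the inequalities of \cite{VS}, a bounded excitatory intensity and an unbounded inhibitory one. None of these conditions restricts the size of $J$. We prove the following.

\begin{itemize}
\item For every non-negative positive definite $J$, the stationary potential of a typical neuron is bounded in mean, uniformly in the size of the network (Theorem \ref{T1}).
\item Let $J$ be the Green function of a transient symmetric random walk. With two populations, let the inhibitory intensity also grow at a large enough exponential rate. Then the finite networks converge along subsequences, and every limit solves the infinite system (Theorem \ref{T2}). In that system the divergent input is defined by Abel summation, up to a current common to all sites. This is the main result.
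\item In every stationary infinite network the population rates equal the balanced rates at each time, and the fluctuations of the spike count of a region are bounded by a boundary term. If $J$ is not square summable, the quadratic variation of the potentials diverges in mean (Theorem \ref{T3}).
\item For non-summable completely monotone profiles on $\Z$, under the same conditions on the neurons, a limit exists if and only if $J$ tends to zero (Corollary \ref{C}). Thus $J(j)=1/\log(2+|j|)$ is allowed and $J\equiv1$ is not.
\end{itemize}
We do not prove that the infinite network is unique, or that the whole sequence of finite networks converges.

The proofs use several known ideas. A quadratic energy of the filtered spike trains, whose gradient gives the potentials, is the basis of the spike coding networks of \cite{BMD}. Lyapunov functions that exploit the signs of a two population interaction appear in \cite{RL}. Writing a long range energy as a Dirichlet energy and averaging over translations is standard for Coulomb systems \cite{SS}. We pass to the limit with occupation measures, as in \cite{Ku}. The main difficulty is that the potentials could oscillate infinitely fast in the limit. We exclude this by comparing two energy balances, in the spirit of Minty's monotonicity method (see \cite{Ev}), although the two population system is not monotone.

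Section \ref{LTB} starts with the model. Subsection \ref{s1} contains the uniform bound and Subsection \ref{s2} the construction of the infinite system. Its properties are derived in Subsection \ref{s3}, and Subsection \ref{s4} deals with weights that do not decay.

\section{Long-time behaviour}\label{LTB}

At every site $i\in\Z^d$ we place one neuron $n=(a,i)$ of each type $a\in\A$. Either $\A=\{E,I\}$ or $\A=\{I\}$. In the second case all terms and conditions that involve $E$ are omitted. A superscript $i$ alone denotes a vector in $\R^\A$. Fix positive constants $\gamma$, $\mu_a$, $w_{aa'}$, and put
\[
M=\begin{pmatrix}-w_{EE}&w_{EI}\\-w_{IE}&w_{II}\end{pmatrix},\qquad\text{or }M=(w_{II})\text{ for one type.}
\]
The weight of $n'=(a',j)$ on $n=(a,i)$ is
\[
W_{n'n}=-M_{aa'}J(i-j)+U_{aa'}(i-j).
\]
The profile $J:\Z^d\to\R_+$ is even and positive definite, that is, $\sum J(i-j)v_iv_j\ge0$ for finitely supported $v$. The local weights $U_{aa'}$ are absolutely summable. We fix $U_{aa}(0)=M_{aa}J(0)$, so that $W_{nn}=0$, and we require all the other values $U_{aI}(j)$ to be non-positive. We write $(U*f)^{a,i}=\sum_{a',j}U_{aa'}(i-j)f^{a',j}$.

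For finite $\Lambda\subset\Z^d$, the network on $\Lambda$ is the Markov process on $\R^{\A\times\Lambda}$ given by
\begin{equation}\label{fin}
dX^n_t=\Big(-\gamma X^n_t+\mu_a\sum_{j\in\Lambda}J(i-j)\Big)dt-X^n_{t-}\,dN^n_t+\sum_{n'\in\A\times\Lambda}W_{n'n}\,dN^{n'}_t .
\end{equation}
The spike trains $N^n$ have no common points and have intensities $\lambda^n_t=\phi_a(X^n_{t-})$. Outside $\Lambda$ we set $X$, $N$ and $\lambda$ equal to zero.

\subsection{Non-explosiveness}\label{s1}
The terms of \eqref{fin} diverge as $\Lambda$ grows, so we need a bound that is uniform in $\Lambda$. Write $\bar\phi_a=\sup\phi_a$. We consider the following conditions.

\begin{itemize}
\item \underline{Condition (F):} Each $\phi_a:\R\to\R_+$ is continuous, non-decreasing, not identically zero and strictly increasing where it is positive. Moreover
\[
\sup_{x\le0}|x|^3\phi_a(x)<\infty\qquad\text{and}\qquad\sup_x\frac{\phi_a(x+1)}{1+\phi_a(x)}<\infty .
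\]
If there are two types, $\phi_E$ is bounded and $\phi_I$ is unbounded.

\item \underline{Condition (B):} The balance inequalities of \cite{VS} hold:
\[
\frac{\mu_E}{\mu_I}>\frac{w_{EI}}{w_{II}}>\frac{w_{EE}}{w_{IE}} .
\]
Then $M$ is invertible and the \emph{balanced rates} $r=M^{-1}\mu$ are positive.

\item \underline{Condition (R):} The leak dominates the balanced rates:
\[
\frac1{r_a}>\frac1\gamma+\frac1{\bar\phi_a}\quad(a\in\A)\qquad\text{and}\qquad\gamma>\bar\phi_E\,\frac{r_I}{r_E}.
\]
\end{itemize}

\begin{example}\label{ex1} The conditions involve neither $J$ nor $U$.

\underline{Example 1:} For one type, with $\phi_I(x)$ equal to $x_+$, $\log(1+e^x)$ or $e^x$, they reduce to $\mu_I<\gamma w_{II}$.

\underline{Example 2:} Let $w_{EE}=w_{IE}=1$, $w_{EI}=2$, $w_{II}=1.8$ and $\mu=(1,0.8)$, so that $r=(1,1)$. With $\phi_E(x)=2/(1+e^{-x})$ and $\phi_I(x)=e^{3x}$, the conditions hold for every $\gamma>2$.
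\end{example}

\begin{theorem}\label{T1}
Assume (F), (B) and (R). For every finite $\Lambda$ the process \eqref{fin} is non-explosive and has an invariant probability measure. Every such measure satisfies
\[
\frac1{|\Lambda|}\sum_{a\in\A}\sum_{i\in\Lambda}\E\Big[|X^{a,i}|\big(1+\phi_a(X^{a,i})\big)\Big]\le C,
\]
where $C$ does not depend on $\Lambda$ or on the measure, and depends on $J$ only through $J(0)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a fixed network.} In this step only, constants may depend on $\Lambda$. The excitatory spikes can be realised among the points of a Poisson process $\Pi$ of rate $|\Lambda|\bar\phi_E$. Resets and inhibitory spikes do not increase the positive part of a potential. Hence, up to explosion,
\begin{align*}
(X^n_t)_+&\le e^{-\gamma t}|X^n_0|+C+C\int_0^te^{-\gamma(t-s)}d\Pi_s,\\
|X^n_t|&\le e^{-\gamma t}|X^n_0|+C+C\sum_{n'}\int_0^te^{-\gamma(t-s)}dN^{n'}_s .
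\end{align*}
The first bound excludes explosion. Its right side has all exponential moments, and (F) gives $\phi_a(x)\le Ce^{Cx_+}$. So all moments of the intensities are bounded in time. The same follows for the numbers of spikes in unit intervals, and then for the potentials by the second bound. The rates and the jump maps are continuous, so the process is Feller, and the Krylov--Bogoliubov theorem gives an invariant probability measure.

Fix any such measure and run the stationary process for $t\in\R$. Starting the two bounds in the remote past shows that potentials, intensities and spike counts have moments of all orders. This justifies the uses of Dynkin's formula below.

We now translate the network so that an independent, uniformly chosen site of $\Lambda$ is at the origin. Thus $\E$ includes the average over $\Lambda$. A variable without a site index is taken at the origin, and one without a time index at time $0$. Put $m=\sum_a\E\lambda^a$.

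\emph{Step 2: a quadratic form.} For two types put $p=w_{EI}/w_{II}$. By (B), $pw_{IE}-w_{EE}>0$. For $\tau>0$ let $P$ be the positive definite symmetric matrix with
\[
|x|_P^2:=x^TPx=\frac{(x_E-px_I)^2}{pw_{IE}-w_{EE}}+\tau x_I^2 .
\]
Since $(1,-p)M=(pw_{IE}-w_{EE},0)$, we get
\[
A:=PM=\begin{pmatrix}1&0\\-c&b\end{pmatrix},\qquad c=p+\tau w_{IE},\qquad b=\tau w_{II}.
\]
Put $\rho=br_I-cr_E=\tau\mu_I-pr_E$, $\kappa_E=r_E$ and $\kappa_I=c\bar\phi_E+\rho$. At $\tau_0=pr_E/\mu_I$ we have
\begin{equation}\label{tau0}
\rho=0,\qquad c/b=r_I/r_E,\qquad c=w_{EI}r_I/\mu_I .
\end{equation}
By (R) we can therefore fix $\tau$ slightly larger than $\tau_0$ so that $\rho>0$ and $b\gamma>\kappa_I$. For one type take $P=1/w_{II}$, so that $A=b=1$, and put $c=0$ and $\rho=\kappa_I=r_I$. In both cases let $Q=M^TPM$.

\emph{Step 3: the energy balance.} For $i\in\Lambda$ define
\begin{equation}\label{uD}
\begin{split}
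u^n_t&=\int_{(-\infty,t]}e^{-\gamma(t-s)}(dN^n_s-r_a\,ds),\\
D^n_t&=\int_{(-\infty,t]}e^{-\gamma(t-s)}\big(X^n_{s-}\,dN^n_s-(U*dN_s)^n\big).
\end{split}
\end{equation}
Put $u=0$ outside $\Lambda$, and $Z^i=-\sum_jJ(i-j)Mu^j$ for all $i\in\Z^d$. By \eqref{fin} and $Mr=\mu$, the stationary process $Z-X-D$ solves $\dot y=-\gamma y$ on $\Lambda$. Hence $Z=X+D$ on $\Lambda$. Consider the energy
\[
H=\sum_{i,j}J(i-j)\,(u^i)^TQu^j\ge0,\qquad\Hh_\Lambda=\E H/|\Lambda| .
\]
Its gradient in $u^i$ is $-2A^TZ^i$, and a spike of $(a,i)$ adds the second order term $J(0)Q_{aa}$. Dynkin's formula and stationarity give
\begin{equation}\label{bal}
\gamma\Hh_\Lambda+\E\big[Z^TA(\lambda-r)\big]=\frac{J(0)}2\sum_aQ_{aa}\E\lambda^a .
\end{equation}
The noise enters here through $J(0)$, and not through $\sum_jJ(j)^2$.

\emph{Step 4: the resets.} We control the downward movements of $D$ by
\begin{equation}\label{Y}
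Y^n_t=\sup_{s\le t}\big(e^{-\gamma(t-s)}D^n_s-D^n_t\big)\ \ge\ (D^n_t)_- .
\end{equation}
This process decays at rate $\gamma$, and it moves from $y$ to $(y-\xi)_+$ when $D^n$ jumps by $\xi$. We apply Dynkin's formula to $(Y^n)^3$. Write $\sigma=U_{aa}(0)$. There are four kinds of jumps.
\begin{itemize}
\item A spike of $n$ at a potential $x\ge\sigma+1$ has $\xi=x-\sigma\ge1$. It changes $y^3$ by at most $(y-1)_+^3-y^3\le1-y^2$.
\item Spikes of $n$ at $x<\sigma+1$ contribute at most $\phi_a(x)\big((y+|x-\sigma|)^3-y^3\big)$, which is at most $C(1+y^2)$ by (F). For such $x$ we also have $\phi_a(x)y^2\le Cy^2$.
\item Spikes of other excitatory neurons contribute at most $C(1+y^2)$ in total, because $\phi_E$ is bounded and $U$ is summable.
\item Spikes of other inhibitory neurons have $\xi\ge0$ and do not increase $y$.
\end{itemize}
Therefore $3\gamma\E(Y^a)^3+\E[(Y^a)^2\lambda^a]\le\E\lambda^a+C(1+\E(Y^a)^2)$, and so
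\begin{equation}\label{Yb}
\E\big[(Y^a)^2(1+\lambda^a)\big]\le C(1+m).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{uD}, the variable $D^a-\gamma^{-1}\big(X^a\lambda^a-(U*\lambda)^a\big)$ has mean zero. For each $a$ we add $\kappa_a$ times this variable to $Z^TA(\lambda-r)$, and we use $Z=X+D$. The result is
\begin{equation}\label{G}
\begin{split}
G={}&X^E\big((1-r_E/\gamma)\lambda^E-r_E\big)+X^I\big((b-\kappa_I/\gamma)\lambda^I-c\lambda^E-\rho\big)\\
&+D^E\lambda^E+D^I\big(b\lambda^I+c(\bar\phi_E-\lambda^E)\big)+\gamma^{-1}\sum_a\kappa_a(U*\lambda)^a .
\end{split}
\end{equation}
By (F), (R) and the choice of $\tau$, there is $\delta>0$ such that the coefficient of $X^a$ is at least $\delta(1+\lambda^a)$ when $X^a$ is large, and at most $-\delta(1+\lambda^a)$ when $-X^a$ is large. Decreasing $\delta$ if necessary, the coefficient of $D^a$ lies between $\delta\lambda^a$ and $C(1+\lambda^a)$. Hence
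\begin{equation}\label{Glow}
G\ge\delta\sum_a\big(|X^a|(1+\lambda^a)+(D^a)_+\lambda^a\big)-CR,
\end{equation}
where $R=1+\sum_a\big(Y^a(1+\lambda^a)+(|U|*\lambda)^a\big)$. By \eqref{Yb}, $\E R\le C(1+m)$. Now \eqref{bal} gives
\[
\gamma\Hh_\Lambda+\delta\sum_a\E\big[|X^a|(1+\lambda^a)+(D^a)_+\lambda^a\big]\le C(1+m).
\]
Since $\lambda^a\le\phi_a(\ell)+|X^a|\lambda^a/\ell$ for every $\ell>0$, the term $Cm$ can be absorbed in the left side. Using also \eqref{uD}, \eqref{Y} and \eqref{Yb}, we obtain
\begin{equation}\label{apriori}
\Hh_\Lambda+\sum_a\E\Big[\big(|X^a|+|D^a|+(Y^a)^2\big)(1+\lambda^a)\Big]\le C,
\end{equation}
which proves the theorem.
\end{proof}

The last inequality for $\lambda^a$ and \eqref{apriori} show that $\lambda^a$ is uniformly integrable over all $\Lambda$ and all invariant measures. So is $R$, because $Y^a\le\ell+(Y^a)^2/\ell$ and $U$ is summable.

\subsection{The infinite system}\label{s2}
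To pass to the limit we add two conditions. The first is void for one type.

\begin{itemize}
\item \underline{Condition (G):} Inhibition has the higher gain. There are $\beta_E,\beta_I>0$ such that, for all $x\in\R$ and $y\ge0$,
\[
\phi_E(x+y)\le e^{\beta_Ey}\phi_E(x),\qquad\phi_I(x+y)\ge e^{\beta_Iy}\phi_I(x),\qquad\frac{\beta_I}{\beta_E}>\frac{w_{EI}r_I}{\mu_I}.
\]
\item \underline{Condition (W):} $J(j)=\int_0^\infty p_t(j)\,dt$, where $p_t$ is the transition function of a transient, irreducible, symmetric random walk on $\Z^d$ with summable jump rates $k(j)$.
\end{itemize}

Under (W) we have $\sum_jJ(j)=\infty$. Also $\hat J(\theta)=1/\sum_jk(j)(1-\cos(j\cdot\theta))$ is integrable and positive, so $J$ is positive definite. We put
\[
(Kf)^i=\sum_jk(j)(f^i-f^{i+j}),\qquad J_\eps=\int_0^\infty e^{-\eps t}p_t\,dt .
\]
Then $KJ=(K+\eps)J_\eps=\delta_0$, $\sum_jJ_\eps(j)=1/\eps$, and $J_\eps\uparrow J$ as $\eps\downarrow0$.

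\begin{example}\label{ex2} Example 2 satisfies (G) with $\beta_E=1$ and $\beta_I=3$. The following profiles satisfy (W).

\underline{Example 3:} A profile on $\Z$ is \emph{completely monotone} if $J(j)=\int_{[0,1]}q^{|j|}\chi(dq)$ for a finite measure $\chi$. Suppose that $J\to0$, which means $\chi(\{1\})=0$, and that $\sum_jJ(j)=\infty$. Then
\begin{equation}\label{St}
\hat J(\theta)=g(1-\cos\theta),\qquad g(s)=\int\frac{1-q^2}{(1-q)^2+2qs}\,\chi(dq),
\end{equation}
and $g$ is a Stieltjes function with $g(0+)=\sum_jJ(j)=\infty$. The reciprocal of a non-zero Stieltjes function is a Bernstein function \cite[Theorem 7.3]{SSV}. So $1/g$ is the Laplace exponent of a subordinator without killing. The simple random walk, time changed by this subordinator, has exponent $1/\hat J$. It is therefore irreducible and its Green function is $J$.

This covers $(1+|j|)^{-\alpha}$ for $0<\alpha\le1$, and $1/\log(2+|j|)$. The decay can be arbitrarily slow: if $\eta_j\downarrow0$, then $\chi=\sum_{j\ge1}2(\eta_j-\eta_{j+1})\delta_{1-1/(2j)}$ gives $J(j)\ge\eta_j$ for $j\ge1$.

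\underline{Example 4:} On $\Z^d$ take the walk with exponent $\big(\sum_l(1-\cos\theta_l)\big)^{(d-\alpha)/2}$, where $\max(0,d-2)<\alpha<d$. Then $\hat J\asymp|\theta|^{\alpha-d}$, so $J$ is a lattice version of $|j|^{-\alpha}$. It is not square summable if $\alpha\le d/2$.
\end{example}

We sum the divergent input by replacing $J$ with $J_\eps$.

\begin{definition}
A \emph{stationary infinite network} is a family $(X^n,N^n)$, $n\in\A\times\Z^d$, on a filtered probability space with time set $\R$, with the following properties.

(a) Its law is invariant under the translations of space and time. Each $X^n$ is predictable, and $\E[|X^n_0|(1+\phi_a(X^n_0))]<\infty$.

(b) The $N^n$ are simple point processes with no common points and with intensities $\phi_a(X^n_t)$.

(c) For all $s<t$, almost surely,
\begin{equation}\label{inf}
X^n_t=X^n_s-\gamma\int_s^tX^n_v\,dv-\int_{(s,t]}X^n_v\,dN^n_v+(U*N(s,t])^n+S^n(s,t],
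\end{equation}
where the long range input is
\begin{equation}\label{S}
S^i(s,t]=\pi(s,t]+\lim_{\eps\downarrow0}\sum_jJ_\eps(i-j)\big(\mu(t-s)-MN^j(s,t]\big).
\end{equation}
The limit is in $L^1$, and the random vector $\pi(s,t]$ does not depend on the site $i$.
\end{definition}

The predictable variable $X^n_t$ plays the role of the potential just before time $t$. The common current $\pi$ is the finite remainder of the cancellation at infinity, like the residual input in \cite{VS}. It has one component for each type, and Theorem \ref{T3}(i) will impose one constraint for each type at every time. We do not require the paths to have one-sided limits. A measurable stationary process is continuous in probability, and continuous in $L^1$ if it is integrable. We use this fact freely.

Let $\Lambda_L=\{1,\dots,L\}^d$. By the \emph{$L$-th network} we mean the network on $\Lambda_L$, stationary under any one of its invariant probability measures and seen from a uniformly chosen site. Convergence of networks means joint convergence in law of all the $(X^n,N^n)$. For $N^n$ we use the vague topology, and for $X^n$ convergence in Lebesgue measure on bounded time intervals.

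\begin{theorem}\label{T2}
Assume (F), (B), (R), (G) and (W). Every subsequence of the $L$-th networks has a convergent subsequence, and every limit is the law of a stationary infinite network. In particular, a stationary infinite network exists.
\end{theorem}

\begin{proof}
By \eqref{tau0} and (G) we may take $\tau$ so close to $\tau_0$ that $\beta_I\ge c\beta_E$. For jointly stationary random fields $f,g$ on $\Z^d$ with values in $\R^\A$, put
\[
\En(f,g)=\frac12\sum_jk(j)\,\E\big[(f^j-f^0)^TP(g^j-g^0)\big],\qquad\En(f)=\En(f,f).
\]
Stationarity and the symmetry of $k$ give
\begin{equation}\label{parts}
\En(f,g)=\E\big[(f^0)^TP(Kg)^0\big]\qquad\text{if }f^0\in L^2\text{ and }\En(g)<\infty .
\end{equation}

\emph{Step 1: a relaxed limit.} A superscript $L$ refers to the $L$-th network. Consider the occupation measure and the marked spike trains
\[
\Gamma^L(dt,dx)=dt\,\delta_{X^L_t}(dx),\qquad\Nn^{n,L}(dt,dy)=N^{n,L}(dt)\,\delta_{X^{n,L}_{t-}}(dy),
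\]
on $\R\times\R^{\A\times\Z^d}$ and on $\R\times\R$. We test them against bounded continuous functions of bounded support in time. By \eqref{apriori} their mean measures are bounded and tight on bounded time intervals, so these random measures are tight. We pass to a subsequence and use Skorokhod's representation, so that they converge almost surely to $(\Gamma,\Nn)$. Any fixed site belongs to the translated box with probability tending to one, and the limit law is invariant under the translations of space and time.

We have $\Gamma=dt\,\Gamma_t(dx)$. We take for $\Gamma_t$ the weak limit of $l\,\Gamma([t-1/l,t]\times\cdot)$ as $l\to\infty$, and $\delta_0$ if there is no limit. This version commutes with translations, and it is predictable for the filtration generated by $(\Gamma,\Nn)$.

The compensator of $\Nn^n$ is $\phi_a(y)\Gamma_t(x^n\in dy)\,dt$. Indeed, for $f\in C_c(\R^2)$ the variables $\int f\,d\Nn^{n,L}-\int f(t,x^n)\phi_a(x^n)\,d\Gamma^L$ are bounded in $L^2$, so the martingale identities pass to the limit. Hence the time marginal $N^n$ of $\Nn^n$ has intensity
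\[
\lambda^n_t=\int\phi_a(x^n)\,\Gamma_t(dx).
\]
Let $V$ be a finite set of neurons. The expected number of spikes of $V$ in $[0,1]$ that follow another spike of $V$ by at most $h$ equals
\[
\E\Big[\sum_{n\in V}\lambda^{n,L}_0\,;\ \sum_{n\in V}N^{n,L}[-h,0)\ge1\Big].
\]
By uniform integrability this tends to zero with $h$, uniformly in $L$. So the $N^n$ are simple and have no common points.

Define $u,D,Y$ in the limit by \eqref{uD} and \eqref{Y}, with the marks in place of $X_{s-}$. For fixed $t$, each coordinate of $(u^L_t,D^L_t,Y^L_t)$ converges in probability. Indeed, the remote past and the remote sites contribute uniformly little in $L^1$, and the remaining spikes are finitely many and converge to distinct times.

Let $\tE$ be the expectation for $\Pb(d\omega)\Gamma_0(dx)$, a law which is invariant under space translations. Then
\begin{equation}\label{law}
(X^L_0,u^L_0,D^L_0,Y^L_0)\ \text{ converges in law to }\ (x,u_0,D_0,Y_0).
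\end{equation}
To see this, take a bounded uniformly continuous function of finitely many coordinates. By stationarity we may average it over $t\in[0,1]$. We may then replace $(u^L_t,D^L_t,Y^L_t)$ by its limit, which has countably many discontinuities in $t$, and use $\Gamma^L\to\Gamma$.

By Fatou's lemma, the moment bounds in \eqref{apriori} hold under $\tE$, with $x$ and $\phi(x)=(\phi_a(x^a))_a$ in place of $X$ and $\lambda$.

Put $z=x+D_0$, the limit in law of $Z^L_0$. In the finite network $KZ=-Mu$, and Parseval's identity gives $H=\frac12\sum_{i,j\in\Z^d}k(j)|Z^{i+j}-Z^i|_P^2$. Thus
\[
\frac12\sum_jk(j)\,\E|Z^{j,L}-Z^{0,L}|^2_P\le\Hh_{\Lambda_L}\le C .
\]
By the Cauchy--Schwarz inequality, the tails of the series $KZ^L$ are uniformly small in $L^2$. Therefore
\begin{equation}\label{Kz}
Kz=-Mu_0,\qquad\En(z)\le\liminf\Hh_{\Lambda_L}.
\end{equation}
In particular $u_0\in L^2$. Also $\E u_0=0$, which means $\tE\phi(x)=r$.

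We can now pass to the limit in \eqref{bal}. The variable $G^L$ of \eqref{G} converges in law, and by \eqref{Glow} its negative part is uniformly integrable. So Fatou's lemma applies to it. The terms that were added to obtain $G$ have mean zero in the limit too, by the formula for the compensator. Hence
\begin{equation}\label{upper}
\gamma\En(z)+\tE\big[z^TA(\phi(x)-r)\big]\le\Theta:=\frac{J(0)}2\sum_aQ_{aa}r_a .
\end{equation}

\emph{Step 2: any fast oscillation is common to all sites.} Put
\[
X_t=\int x\,\Gamma_t(dx),\qquad Z_t=X_t+D_t,\qquad\zeta=x-X_0=z-Z_0 .
\]
Our aim is to show that $\zeta=0$. Integrating \eqref{Kz} against $\Gamma_0$ and using stationarity, we get
\begin{equation}\label{KZ}
KZ_t=-Mu_t\quad\text{almost surely, for every }t .
\end{equation}
Consequently $K\zeta=0$. Multiplying by $\arctan\zeta^{a,0}$ and summing by parts gives
\[
\sum_jk(j)\,\tE\big[(\arctan\zeta^{a,j}-\arctan\zeta^{a,0})(\zeta^{a,j}-\zeta^{a,0})\big]=0 .
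\]
By irreducibility, $\zeta^j$ does not depend on $j$. Hence $\En(z)=\En(Z_0)$. Moreover the law $\nu$ of $\zeta^0$ under $\Gamma_0$, which is a centred random probability measure on $\R^\A$, is measurable for the $\sigma$-field $\Inv$ of events invariant under space translations.

By \eqref{KZ}, $\E[u_t|\Inv]=0$. Since $N(0,t]-rt=u_t-u_0+\gamma\int_0^tu_s\,ds$, we get $\E[N(0,t]\,|\,\Inv]=rt$. The martingales $N^n(0,t]-\int_0^t\lambda^n_s\,ds$ are orthogonal in $L^2$, so their spatial averages vanish. Thus $\E[\,t^{-1}\int_0^t\lambda_s\,ds\,|\,\Inv]=r$, and letting $t\downarrow0$ gives
\begin{equation}\label{mean}
\E[\lambda_0\,|\,\Inv]=r .
\end{equation}

\emph{Step 3: the energy balance of the averaged field.} We prove that
\begin{equation}\label{lower}
\gamma\En(Z_0)+\E\big[Z_0^TA(\lambda_0-r)\big]\ge\Theta .
\end{equation}
For $0<h\le1$ put
\[
B_h=Z_h-e^{-\gamma h}Z_0,\qquad v_h=\int_{(0,h]}e^{-\gamma(h-s)}(dN_s-r\,ds).
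\]
By \eqref{KZ}, $KB_h=-Mv_h$. Expanding the identity $\En(Z_h)=\En(Z_0)$ gives
\begin{equation}\label{expand}
-2e^{-\gamma h}\En(Z_0,B_h)=\En(B_h)-(1-e^{-2\gamma h})\En(Z_0).
\end{equation}

We first bound $\En(B_h)$ from below. The field $f=-J_\eps*Mv_h$ is in $L^2$ and satisfies $(K+\eps)f=KB_h$. By \eqref{parts}, $\En(f)\le\En(f,B_h)$. Since $\En(B_h-f)\ge0$, it follows that
\[
\En(B_h)\ge\En(f,B_h)=\sum_jJ_\eps(j)\,\E\big[(v^j_h)^TQv^0_h\big].
\]
We have $N^n(0,2]\le e^{2\gamma}(u^n_2+r_a/\gamma)\in L^2$, so its compensator $\int_0^2\lambda^n_s\,ds$ is in $L^2$. By stationarity, $\lambda^n_0\int_0^1\lambda^n_s\,ds$ is then integrable. Dominated convergence gives
\[
\E\Big(\int_0^h\lambda^n_s\,ds\Big)^2\le2h\,\E\Big[\lambda^n_0\int_0^h\lambda^n_s\,ds\Big]=o(h).
\]
So $v^n_h$ differs from its martingale part by $o(\sqrt h)$ in $L^2$. By orthogonality, $\E[v^n_hv^{n'}_h]=hr_a1_{\{n=n'\}}+o(h)$, uniformly in $n$ and $n'$. Letting $h\downarrow0$ and then $\eps\downarrow0$, we get $\liminf\En(B_h)/(2h)\ge\Theta$. By \eqref{expand},
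\begin{equation}\label{liminf}
\liminf_{h\downarrow0}\Big(-\frac1h\En(Z_0,B_h)\Big)\ge\Theta-\gamma\En(Z_0).
\end{equation}

Next we compute $\En(Z_0,B_h)$. Let $T_\ell$ truncate each coordinate to $[-\ell,\ell]$. By \eqref{parts} and the martingale property,
\begin{equation}\label{trunc}
-\En(T_\ell Z_0,B_h)=\int_0^he^{-\gamma(h-s)}\,\E\big[(T_\ell Z_0)^TA(\lambda_s-r)\big]\,ds .
\end{equation}
As $\ell\to\infty$, the left side converges by dominated convergence. Since $A$ is triangular and $\phi_E$ is bounded, all terms in the expectation on the right are dominated by $C|Z_0|$, except $b\,(T_\ell Z^I_0)\lambda^I_s$. For this term we use two inequalities. The first is $x'_+\phi_I(x)\le x_+\phi_I(x)+x'_+\phi_I(x')$, which holds by monotonicity. The second is $e^{-\gamma s}D_0\le D_s+Y_s$, from \eqref{Y}. With $g_t=\int(x^I)_+\phi_I(x^I)\Gamma_t(dx)$ they give
\[
(Z^I_0)_+\lambda^I_s\le g_0+g_s+e^\gamma\big(|D^I_s|+Y^I_s\big)\lambda^I_s,\qquad0\le s\le1 .
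\]
Each of the three terms on the right is integrable, with a law that does not depend on $s$. So the left side is uniformly integrable.

By monotone convergence for the positive and the negative parts, \eqref{trunc} now holds without $T_\ell$. As $s\downarrow0$ we have $\lambda_s\to\lambda_0$ in probability, and Fatou's lemma gives
\[
\limsup_{s\downarrow0}\E\big[Z_0^TA(\lambda_s-r)\big]\le\E\big[Z_0^TA(\lambda_0-r)\big].
\]
Together with \eqref{liminf}, this proves \eqref{lower}. It also shows that $Z_0^I\lambda^I_0$ is integrable.

\emph{Step 4: there is no fast oscillation.} Subtracting \eqref{lower} from \eqref{upper} gives
\[
\tE\big[\zeta^TA(\phi(X_0+\zeta)-r)\big]\le0,
\]
and the integrand is integrable. Using the conditional law of $X_0^a$ given $\Inv$, define
\[
F_a(y)=\E\big[\phi_a(X^a_0+y)\,\big|\,\Inv\big],\qquad F(\zeta)=\big(F_a(\zeta^a)\big)_a .
\]
Since $\nu$ is $\Inv$-measurable, \eqref{mean} reads $\int F\,d\nu=r$. In particular $F_a$ is finite somewhere. By (F) it is then finite everywhere, continuous, non-decreasing, and strictly increasing where it is positive. So there is a unique $\zeta_*\in\R^\A$, measurable for $\Inv$, with $F(\zeta_*)=r$. Conditioning on $\Inv$ and using $\int F\,d\nu=r$ once more, we obtain
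\begin{equation}\label{Minty}
\E\int(\zeta-\zeta_*)^TA\big(F(\zeta)-r\big)\,\nu(d\zeta)\le0 .
\end{equation}

We claim that the integrand is positive unless $\zeta=\zeta_*$. Put $y=\zeta-\zeta_*$ and $f_a=F_a(\zeta^a)/r_a-1$. Then $f_a$ has the sign of $y_a$, which proves the claim for one type. For two types the integrand equals
\[
r_E(y_E-cy_I)f_E+br_I\,y_If_I .
\]
The inequalities for $\phi_a$ in (G) are preserved by averaging over shifts, so they hold for $F_a$. Hence
\[
|f_E|\le|e^{\beta_Ey_E}-1|,\qquad|f_I|\ge|e^{\beta_Iy_I}-1| .
\]
If $(y_E-cy_I)f_E<0$, then $y_E$ lies between $0$ and $cy_I$. In that case $|y_E-cy_I|\le c|y_I|$, and $|f_E|\le|f_I|$ because $c\beta_E\le\beta_I$. So in all cases the integrand is at least $(br_I-cr_E)y_If_I=\rho\,y_If_I$, which is positive if $y_I\ne0$. If $y_I=0$ the integrand equals $r_Ey_Ef_E$, which is positive if $y_E\neq0$. This proves the claim.

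By \eqref{Minty}, $\nu$ is a Dirac mass. It is centred, so $\zeta=0$. Thus $\Gamma_t=\delta_{X_t}$ almost surely, for every $t$.

\emph{Step 5: the equations.} Property (a) follows from Step 1. Since $\lambda^n_t=\phi_a(X^n_t)$, property (b) holds too. For every continuous function $g$ and every $T>0$,
\[
\int_{-T}^T|X^{n,L}_t-g(t)|\wedge1\,dt\ \longrightarrow\ \int_{-T}^T|X^n_t-g(t)|\wedge1\,dt .
\]
Taking $g$ close to $X^n$ in measure shows that $X^{n,L}\to X^n$ in measure.

The compensator of $\Nn^n$ is carried by the predictable set $\{y=X^n_t\}$, so the mark of a spike at time $t$ is $X^n_t$. Hence \eqref{uD} and $X=Z-D$ give \eqref{inf}, with
\[
S(s,t]=Z_t-Z_s+\gamma\int_s^tZ_v\,dv .
\]
By \eqref{KZ},
\begin{equation}\label{KS}
KS(s,t]=\mu(t-s)-MN(s,t].
\end{equation}
So the sum in \eqref{S} equals $J_\eps*KS=S-\eps J_\eps*S$. For every integrable stationary field $f$ we have $\eps J_\eps*f\to\E[f^0|\Inv]$ in $L^1$. For $f^0\in L^2$ this follows from the spectral theorem, since $\eps\hat J_\eps(\theta)$ tends boundedly to $1_{\{\theta=0\}}$, and the general case follows by density. This proves \eqref{S} with $\pi=\E[S^0|\Inv]$.
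\end{proof}

\subsection{Balance and fluctuations}\label{s3}
The next result holds for every stationary infinite network, so it does not depend on the subsequence chosen in Theorem \ref{T2}.

\begin{theorem}\label{T3}
Assume (F), (B) and (W). Every stationary infinite network has the following properties.

(i) For every $a\in\A$ and $t>0$, almost surely,
\[
\lim_{L\to\infty}\frac1{L^d}\sum_{i\in\Lambda_L}\phi_a(X^{a,i}_t)=r_a\qquad\text{and}\qquad\sum_jJ(j)N^{a,j}(0,t]=\infty .
\]

(ii) There is a constant $C$ such that, for every finite $B\subset\Z^d$ and every $t>0$,
\[
\E\Big|\sum_{i\in B}N^{a,i}(0,t]-r_a|B|t\Big|\le C(1+t)\sum_{i\in B,\,j\notin B}k(j-i).
\]
If $d=1$, $J(j)=(1+|j|)^{-\alpha}$ with $0<\alpha\le1$, and $B=\{1,\dots,\ell\}$, the right side is at most $C'(1+t)\ell^\alpha$.

(iii) If $\sum_jJ(j)^2=\infty$, then for every neuron $n$
\[
\lim_{q\to\infty}\E\Big(\sum_{l=1}^q\big(X^n_{l/q}-X^n_{(l-1)/q}\big)^2\Big)^{1/2}=\infty .
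\]
\end{theorem}

\begin{proof}
Write $v(s,t]=\mu(t-s)-MN(s,t]$. By \eqref{inf}, $S(s,t]$ is a stationary field and $\E|S^0(s,t]|\le C(1+t-s)$. Since $J_\eps*v$ converges in $L^1$, we have $\eps J_\eps*v\to0$. Applying $K$ to \eqref{S} therefore gives \eqref{KS}.

(i) By \eqref{KS}, $\E[N(0,t]\,|\,\Inv]=rt$. As in the proof of \eqref{mean}, this gives $\E[\phi(X_t)|\Inv]=r$, and the ergodic theorem yields the first statement. The second follows from $J\ge J_\eps$ and $\eps J_\eps*N(0,t]\to rt$.

(ii) Sum \eqref{KS} over $B$. The terms with both sites in $B$ cancel, so
\[
\sum_{i\in B}v^i=\sum_{i\in B,\,j\notin B}k(j-i)(S^i-S^j).
\]
Since $M$ is invertible, this gives the first bound. The power law corresponds to the measure $\chi(dq)=\mathrm{const}\cdot(\log\frac1q)^{\alpha-1}dq$. Restricting \eqref{St} to $|\theta|/8\le1-q\le|\theta|/4$ shows that $1/\hat J(\theta)\le C|\theta|^{1-\alpha}$. By Parseval's identity,
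\[
\sum_{i\in B,\,j\notin B}k(j-i)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat1_B(\theta)|^2}{\hat J(\theta)}\,d\theta\le C\int_0^\pi\min(\ell^2,\theta^{-2})\,\theta^{1-\alpha}d\theta\le C\ell^\alpha .
\]

(iii) For an additive function $f$ of intervals, put $V_q(f)=\big(\sum_{l=1}^qf(\frac{l-1}q,\frac lq]^2\big)^{1/2}$. The terms of \eqref{inf} other than $S$ have integrable total variation. So it suffices to show that $\E V_q(S^{a,0})\to\infty$. From $J_\eps*v=S-\eps J_\eps*S$ and the triangle inequality,
\[
\E V_q\big((J_\eps*v)^{a,0}\big)\le2\,\E V_q(S^{a,0}).
\]
The process on the left has finite variation, so $V_q^2$ converges to the sum of the squares of its jumps. Fatou's lemma, followed by $\eps\downarrow0$, gives
\[
2\liminf_{q\to\infty}\E V_q(S^{a,0})\ge w_{aI}\,\E\sqrt\Sigma,\qquad\Sigma=\sum_jJ(j)^2N^{I,j}(0,1].
\]
Let $p_0=\Pb(N^{I,0}(0,1]\ge1)>0$. For every $\ell$,
\[
\ell\ge\E[\Sigma;\Sigma\le\ell]\ge\sum_jJ(j)^2\big(p_0-\Pb(\Sigma>\ell)\big)_+ .
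\]
Since $\sum_jJ(j)^2=\infty$, this forces $\Pb(\Sigma>\ell)\ge p_0$. Hence $\Pb(\Sigma=\infty)\ge p_0$, which proves (iii).
\end{proof}

For $\alpha<1/2$ the fluctuations in (ii) are of smaller order than the $\sqrt\ell$ of independent neurons. This is the cancellation of noise described in the introduction.

\subsection{Weights that do not decay}\label{s4}
Weights that do not decay with the distance are allowed in \cite{P1}, and also in Theorem \ref{T1}. In a homogeneous network they keep the potentials bounded in mean, but they make them move too fast to have a limit.

\begin{theorem}\label{T4}
Assume (F), (B) and (R). Let $J=J_\infty+J'$, where $J_\infty>0$ is a constant and $J'$ is non-negative and positive definite. Then no subsequence of the $L$-th networks converges.
\end{theorem}

\begin{proof}
We have $H\ge J_\infty|\sum_jMu^j|_P^2$ and $\E u=(\E\lambda-r)/\gamma$. By Jensen's inequality and \eqref{apriori}, $\E\lambda\to r$ as $L\to\infty$.

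Let $T_t$ be the total number of spikes in $(0,t]$. Its intensity is $L^d\bar\lambda_t$, where $\bar\lambda_t=L^{-d}\sum_n\lambda^n_t$. The variables $\bar\lambda_t$ are uniformly integrable, being conditional expectations of $\sum_a\lambda^{a,0}_t$. Put $h=\eps L^{-d}$. Since $1_{\{T=1\}}\ge T-2(T-1)_+$ for integers $T\ge0$,
\[
\Pb(T_h=1)\ge\eps\,\E\bar\lambda_0-2L^d\int_0^h\E[\bar\lambda_t\,;\,T_t\ge1]\,dt .
\]
We have $\Pb(T_h\ge1)\le C\eps$. So for $\eps$ small and all large $L$, the right side is at least $\eps r_I/2$.

Consider the inhibitory neuron at the origin on the event $\{T_h=1\}$. During $(0,h]$ the external current moves its potential by at most $\mu_IJ(0)\eps$, and the effect of the leak tends to zero in probability. The origin is uniform and independent, so its distance from the spiking neuron tends to infinity in probability. Hence the spike moves the potential by at least $J_\infty\min_aw_{Ia}-o(1)$. For a fixed small $\eps$, stationarity now gives
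\[
\liminf_{L\to\infty}\ \E\int_0^1\big|X^{I,0,L}_{t+h}-X^{I,0,L}_t\big|\wedge1\,dt>0 .
\]
Along a convergent subsequence this quantity would tend to zero, because $h\to0$ and translations are continuous for convergence in measure.
\end{proof}

A completely monotone profile that does not tend to zero has the form required in Theorem \ref{T4}, with $J_\infty=\chi(\{1\})$. Combining this with Theorem \ref{T2} and Example 3, we find the exact decay condition in this class.

\begin{cor}\label{C}
Assume (F), (B), (R) and (G). Let $d=1$ and let $J$ be completely monotone and not summable. Then the $L$-th networks have a convergent subsequence if and only if $J(j)\to0$ as $|j|\to\infty$. In that case every limit is a stationary infinite network.
\end{cor}

\end{document}
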